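# Sharp stability of Hamilton-Jacobi equations with time-measurable Hamiltonians under weak convergence in time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the solution of a first order Hamilton-Jacobi equation with Lipschitz initial datum depends on the time primitive of the Hamiltonian, which need not be convex in the gradient. For Hamiltonians that are Lipschitz in space and in the gradient, primitives at uniform distance $\varepsilon$ give solutions at distance $O(\varepsilon^{1/3})$, and this exponent cannot be improved. More generally, we find the optimal estimate, up to constants, for every concave modulus of continuity in the gradient. The examples come from a lower bound for $u_t=\dot W(t)H(Du)$, which identifies the critical Hölder exponent of $W$ for every continuous $H$. If the Hamiltonians are not equicontinuous, the limit equation can be of second order: every equation $u_t=H(Du)+\operatorname{tr}(A(Du)D^2u)$, with $H$ and $A\ge0$ continuous, arises in this way.

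**Keywords:** Hamilton-Jacobi equations, time-measurable Hamiltonians, weak convergence in time, optimal rates, differences of convex functions.

**AMS Classification:** 35F21, 49L25, 35B35, 35K55

## 1 Introduction

This paper determines how far the stability of Hamilton-Jacobi equations under weak convergence in time can be quantified, and how far its assumptions can be relaxed.

Hamiltonians that are only measurable in time appear in averaging and in the approximation of stochastic equations. They also appear when a control problem driven by a measure is reparametrized, as in the work of Briani and Zidani [6]. Consider the problem

$$u_t=H(t,x,Du)\quad\text{in }\mathbb R^N\times(0,T),\qquad u(\cdot,0)=\varphi .\tag{1}$$

The terminal value problem of [6] takes this form after reversing time and changing the sign of $H$.

Viscosity solutions of (1) were defined by Ishii [11] and by Lions and Perthame [14]; see also [5]. Barles [3] proved that they are stable along a sequence $H_n$ such that:

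**(I)** the moduli of continuity of $H_n$ in $(x,p)$, integrated in time, tend to zero at the origin uniformly in $n$;

**(II)** $\int_0^tH_n(s,x,p)\,ds\to\int_0^tH(s,x,p)\,ds$ locally uniformly in $t$, for each $(x,p)$.

Briani and Zidani extended this to their $L^1$-bilateral solutions [6, Theorem 4.6]. Neither theorem assumes convexity in $p$, and neither gives a rate. For Lipschitz ordinary differential equations the classical averaging estimate loses a square root [17], which suggests the exponent $1/2$.

The true exponent is $1/3$. Assume that $\varphi$ is Lipschitz, and that the Hamiltonians are Lipschitz in $x$ and have a concave integrated modulus $\omega$ in $p$. Theorem 3.1 shows that, for primitives at uniform distance $\varepsilon$, the largest possible distance between the solutions is comparable to

$$\Omega(\varepsilon):=\inf_{0<\eta\le1}\Big\{\omega(\eta)+\frac{\varepsilon}{\eta^2}\Big\}.\tag{2}$$

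In this setting, (I) can therefore be replaced by $\omega_n(\sqrt{\varepsilon_n})\to0$, and by no weaker condition on $\omega_n$ and $\varepsilon_n$ (Corollary 3.2). The upper bound uses a doubling of variables with a corrector, as Capuzzo-Dolcetta and Ishii did in homogenization [7]. The main point is the lower bound.

Our examples have the form $\dot W(t)H(p)$. Lions and Souganidis [16] showed that such an equation makes sense for all continuous $W$ exactly when $H$ is a difference of convex functions. Lions, Seeger and Souganidis [15] treated $\alpha$-Hölder signals $W$ when $H$ lies in an interpolation space between differences of convex functions and continuous functions. This covers $H\in C^\beta$ with $\beta>2(1-\alpha)$. They proved sharpness on the family $|p|^\beta$, for which solutions can blow up when $\beta<1-\alpha$ [15, Theorem 6.1].

In Theorem 2.1 we bound the solution from below by the interpolation functional itself, for every continuous $H$, every absolutely continuous $W$ and every dimension. To our knowledge, no such converse was known. It gives the critical Hölder exponent of each Hamiltonian and shows that the threshold $2(1-\alpha)$ is optimal (Corollary 2.3). The use of iterated convex envelopes comes from [15, 16] and goes back to Zalgaller [18]. The new step is to average the iterates.

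Finally, we describe what can happen when (II) holds and (I) fails. For ordinary differential equations, unbounded oscillating inputs produce Lie brackets [13], so the limit is still of first order. Here the order can change. Let $\zeta$ be the triangular wave, affine between consecutive integers, with $\zeta(j)=(-1)^j$. As $\eta\to0$, the solutions of

$$u_t=(-1)^{\lfloor t/\eta^2\rfloor}\,\zeta(u_x/\eta)\tag{3}$$

with a fixed Lipschitz datum converge to the solution of

$$u_t=\operatorname{sgn}(u_{xx})\Big(1-\frac1{2|u_{xx}|}\Big)_+ ,\tag{4}$$

although the Hamiltonians are bounded and have mean zero in time. Theorem 4.2 shows that all equations $u_t=H(Du)+\operatorname{tr}(A(Du)D^2u)$ with continuous coefficients and $A\ge0$ are limits of first order equations. In dimension one, it characterizes the limits whose second order part is odd in $u_{xx}$. Parabolic limits are known for discrete games [12] and for transport noise that oscillates in space [9]. Our approximating equations are deterministic and independent of $x$.

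Section 2 deals with equations driven by a scalar signal, Section 3 with the optimal modulus, and Section 4 with second order limits.

**Notations.** $B_r$ is the closed ball of radius $r$ centered at $0$. We write $\|\cdot\|_\infty$ for the supremum norm on the whole domain of a function, and $\|\cdot\|$ for the supremum norm on $B_1$. The Legendre transform of $f$ is $f^*$, so that $f^{**}$ is its closed convex envelope. The total variation of $Z$ on $[0,t]$ is $\operatorname{Var}_0^tZ$. A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0^+)=\omega(0)=0$.

## 2 Equations driven by a scalar signal

We first collect the standard facts that we need. We then prove a two-sided estimate and apply it to signals of unbounded variation.

### 2.1 The notion of solution

Given a modulus $\omega$ and $k_0\ge0$, let $\mathcal H(\omega,k_0)$ be the class of Hamiltonians with the following properties.

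**(H0)** $H$ is measurable in $t$ and continuous in $(x,p)$, and $\sup_x|H(\cdot,x,0)|\in L^1(0,T)$.

**(H1)** $|H(t,x,p)-H(t,x,q)|\le m(t,|p-q|)$, where $m(t,\cdot)$ is nondecreasing and $\int_0^Tm(t,r)\,dt\le\omega(r)$.

**(H2)** $|H(t,x,p)-H(t,y,p)|\le k_0(1+|p|)|x-y|$.

Let $\varphi$ be $L$-Lipschitz and set $R:=(1+L)e^{k_0T}$. We use the following classical facts; see [5, 11, 14] for the first two and [2] for the third.

**(P1)** Problem (1) has a unique uniformly continuous $L^1$-viscosity solution $u=S_H\varphi$, and the comparison principle holds. The difference $u-\varphi$ is bounded, and $u(\cdot,t)$ is $(R-1)$-Lipschitz. In particular, the assumptions only matter for $p\in B_R$. If $H$ is mollified in time, the corresponding viscosity solutions converge to $u$ locally uniformly.

**(P2)** For Hamiltonians independent of $x$ and $L$-Lipschitz data,
$$\|S_H\varphi-S_{\tilde H}\tilde\varphi\|_\infty\le\|\varphi-\tilde\varphi\|_\infty+\int_0^T\max_{B_L}|H-\tilde H|\,dt .$$
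If $H$ is $c$-Lipschitz in $p$, then $u(x,t)$ depends only on the values of $\varphi$ on $x+B_{ct}$. This defines $u$ for locally Lipschitz data.

**(P3)** (Hopf formula.) If $\varphi$ is convex and $u_t=H(Du)$, then $u(\cdot,t)$ is convex and
$$u(\cdot,t)^*=(\varphi^*-tH)^{**}.$$
By (P2), this extends to every finite convex $\varphi$ when $H$ is Lipschitz.

### 2.2 A two-sided estimate

A *signal* is an absolutely continuous function $W:[0,T]\to\mathbb R$ with $W(0)=0$. Fix a continuous $H:\mathbb R^N\to\mathbb R$, and let $u_W$ solve

$$u_t=\dot W(t)H(Du),\qquad u(\cdot,0)=\varphi .$$

For $G$ defined on $B_1$, let $\|G\|_{DC}$ be the infimum of $\|f\|+\|g\|$ over all decompositions $G=f-g$ with $f,g$ continuous and convex on $B_1$. We measure the regularity of $H$ and the oscillation of $W$ by

$$K(\lambda):=\inf_G\big\{\|G\|_{DC}+\lambda\|H-G\|\big\},\qquad V_n(W):=\max_{0\le t_0\le\dots\le t_n\le T}\ \sum_{i=1}^n|W(t_i)-W(t_{i-1})| .$$

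**Theorem 2.1.** *Let $H$ be continuous and let $W,\tilde W$ be signals.*

*(a) Let $\varphi$ be $1$-Lipschitz. If $Z=W-\tilde W$ satisfies $\|Z\|_\infty\le h$ and $\operatorname{Var}_0^TZ\le\lambda h$, then*
$$\|u_W-u_{\tilde W}\|_\infty\le3hK(\lambda).$$

*(b) Let $\varphi(x)=|x|$ or $\varphi(x)=-|x|$. Then, for every $n\ge1$,*
$$\frac{V_n(W)}n\,K(n)\le3\|u_W-\varphi\|_\infty+|W(T)|\,\|H\| .$$

Part (a) is a form of the estimates of [15, 16], and we include its proof for completeness. Part (b) is the converse. For even $n$, let $W_{h,n}$ be the zigzag that moves between $0$ and $h$ in $n$ affine pieces of equal duration. With $\varphi=\pm|x|$, the two parts give

$$\tfrac13\,hK(n)\le\|u_{W_{h,n}}-\varphi\|_\infty\le3\,hK(n).\tag{5}$$

**Proof.** By (P2), we may replace the signals by piecewise affine interpolants. This increases neither $\|Z\|_\infty$ nor $\operatorname{Var}_0^TZ$.

(a) Let $U$ solve $U_t=\dot ZH(DU)$ with $U(x,0)=|x|$. On each interval where both signals are affine, consider
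$$z_t=\dot WH(D_xz)-\dot{\tilde W}H(-D_yz).$$
The function $u_W(x,t)-u_{\tilde W}(y,t)$ is a subsolution, and $U(x-y,t)$ is a solution. By comparison, $u_W(x,t)-u_{\tilde W}(x,t)\le U(0,t)$.

Let $G=f-g$ with $f,g$ continuous and convex, and define on $B_1$
$$\psi_t:=(h-Z(t))f+(h+Z(t))g-h(\|f\|+\|g\|)-\|H-G\|\operatorname{Var}_0^tZ .$$
Each $\psi_t$ is convex, $\psi_0\le0=U(\cdot,0)^*$, and $\psi_t\le\psi_s-(Z(t)-Z(s))H$ for $s\le t$. Applying (P3) piece by piece gives $U(\cdot,t)^*\ge\psi_t$. Hence
$$U(0,t)=-\min_{B_1}U(\cdot,t)^*\le3h(\|f\|+\|g\|)+\lambda h\|H-G\| .$$
We take the infimum over $f$ and $g$, and then exchange $W$ and $\tilde W$.

(b) Replacing $u$ by $-u$ replaces $H(p)$ by $-H(-p)$ and leaves $K$ unchanged. We may therefore take $\varphi=|x|$. Set
$$E:=\|u_W-\varphi\|_\infty,\qquad f_t:=u_W(\cdot,t)^*,\qquad g_t:=f_t+W(t)H .$$

The functions $f_t$ are convex and continuous on $B_1$. Indeed, the convex envelope of a continuous function on $B_1$ is lower semicontinuous, lies below that function, and agrees with it on the sphere. Since the Legendre transform preserves uniform distances between convex functions, $\sup_t\|f_t\|=E$. By (P3), $g_t(p)$ is nonincreasing in $t$, and $g_0=0$.

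Assume $V:=V_n(W)>0$, and choose $t_0\le\dots\le t_n$ attaining the maximum. Let $\sigma_i=\pm1$ be the sign of $W(t_i)-W(t_{i-1})$, and put
$$G:=\frac1V\sum_{i=1}^n\sigma_i\,(f_{t_{i-1}}-f_{t_i}).$$
Then $\|G\|_{DC}\le2nE/V$, and
$$G-H=\frac1V\sum_{i=1}^n\sigma_i\,(g_{t_{i-1}}-g_{t_i}).$$
The differences $g_{t_{i-1}}-g_{t_i}$ are nonnegative, and their sum is at most $-g_T$. Therefore
$$\|G-H\|\le\frac{\|g_T\|}V\le\frac{E+|W(T)|\,\|H\|}V .$$
Using this $G$ in the definition of $K(n)$ proves (b). $\square$

To apply the theorem we need a lower bound on $K$. For an integer $J\ge1$, set
$$\Delta_jH:=H\big(\tfrac{j+1}Je_1\big)-2H\big(\tfrac jJe_1\big)+H\big(\tfrac{j-1}Je_1\big),\qquad D_J(H):=\frac1{J^2}\sum_{|j|<J}(J-|j|)\,|\Delta_jH| .$$

**Lemma 2.2.** *For every $\lambda>0$ and $J\ge1$, we have $K(\lambda)\ge\frac14\min(\lambda,J^2)\,D_J(H)$.*

**Proof.** The weights $J-|j|$ add up to $J^2$, so $D_J(H-G)\le4\|H-G\|$. For convex $f$, summation by parts gives
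$$J^2D_J(f)=f(e_1)-2f(0)+f(-e_1)\le4\|f\|.$$
Thus $D_J(H)\le4\|H-G\|+4J^{-2}\|G\|_{DC}$ for every $G$. $\square$

For $H(p)=\zeta(Jp_1)$ we have $D_J(H)=4$. With $\varphi=\pm|x|$, (5) then gives

$$\|u_{W_{h,n}}-\varphi\|_\infty\ge\tfrac h3\min(n,J^2).\tag{6}$$

### 2.3 Signals of unbounded variation

Assume that $H$ does not vanish identically on $B_1$, and define
$$\alpha_H:=\limsup_{n\to\infty}\frac{\log K(n)}{\log n}\in[0,1].$$

**Corollary 2.3.** *Let $0<\alpha<1$.*

*(a) If $\alpha>\alpha_H$ and $\varphi$ is $1$-Lipschitz, then $\|u_W-u_{\tilde W}\|_\infty\le C\|W-\tilde W\|_{C^\alpha}$ for all signals.*

*(b) Let $\varphi=|x|$, and let $W$ be a continuous path such that $V_n(W)K(n)/n$ is unbounded. Then $u_{W_j}(0,T)\to+\infty$ for every sequence of signals $W_j$ converging uniformly to $W$. If $\alpha<\alpha_H$, there is such a path in $C^\alpha$ starting at $0$. If $\alpha_H>1/2$, almost every Brownian path is such a path.*

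*(c) Let $\beta\in(0,2)$, $\beta\ne1$. Then $\alpha_H\le1-\beta/2$ for all $H\in C^\beta$, with equality for $H(p)=w_\beta(p_1)$, where*
$$w_\beta(r):=\sum_{i\ge0}2^{-i\beta}\cos(2^i\pi r).$$

The positive statements, namely (a) and the inequality in (c), are essentially those of [15].

**Proof.** (a) Let $Z_j$ interpolate $Z=W-\tilde W$ on $2^j$ equal steps, and let $Z_{-1}=0$. Put $h_j=(2^{-j}T)^\alpha\|Z\|_{C^\alpha}$. Then $Z_j-Z_{j-1}$ has supremum at most $h_j$ and variation at most $2^jh_j$. Since $Z_j\to Z$ in $W^{1,1}$, Theorem 2.1(a) gives the bound $3\sum_jh_jK(2^j)$. This series converges when $\alpha>\alpha_H$.

(c) Mollify $H$ at scale $\lambda^{-1/2}$ with an even kernel, and use $\|G\|_{DC}\le C\|G\|_{C^2}$. This gives $K(\lambda)\le C\lambda^{1-\beta/2}$.

For the reverse inequality, note that for every $\nu$
$$\sum_{|j|<J}(J-|j|)(-1)^{j+1}\Delta_j\cos(\nu\,\cdot)=4\sin^2\Big(\frac\nu{2J}\Big)\sum_{|j|<J}(J-|j|)\cos\Big(j\Big(\pi+\frac\nu J\Big)\Big).$$
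The right-hand side is nonnegative, because the Fejér kernel is. It equals $4J^2$ when $\nu=\pi J$. Hence
$$D_J(w_\beta)\ge4J^{-\beta}\quad\text{whenever }J\text{ is a power of }2,\tag{7}$$
and Lemma 2.2 gives $K(J^2)\ge J^{2-\beta}$. It is classical that $w_\beta\in C^\beta$.

(b) For each $n$ we have $V_n(W_j)\to V_n(W)$. Theorem 2.1(b) therefore gives $\|u_{W_j}-\varphi\|_\infty\to\infty$. The inequalities $g_T\le g_t\le0$ in its proof imply
$$\|u_{W_j}-\varphi\|_\infty\le u_{W_j}(0,T)+2\|W_j\|_\infty\|H\|,$$
which proves the first claim.

If $\alpha<\alpha_H$, the hypothesis holds as soon as $V_n(W)\ge cn^{1-\alpha}$. By monotonicity, it is enough to check this for powers of $2$. For $W(t)=w_\alpha(t/T)-w_\alpha(0)$, it follows from (7) and $D_J(w_\alpha)\le4V_J(W)/J$. For Brownian motion it holds almost surely with $\alpha=1/2$, by the Chebyshev inequality and the Borel-Cantelli lemma applied to dyadic partitions. $\square$

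**Remark 1.** Thus $\alpha_H$ is the critical Hölder exponent of $H$ for $1$-Lipschitz data. In particular, for each $\beta<1$ there is $H\in C^\beta$ for which, almost surely, every smooth approximation of Brownian motion makes the solutions blow up. We do not decide the endpoint $\alpha=\alpha_H$ in general.

## 3 The optimal modulus of stability

We return to equation (1), and measure weak convergence in time by
$$d_R(H,\tilde H):=\sup_{t\in[0,T],\ x\in\mathbb R^N,\ p\in B_R}\Big|\int_0^t(H-\tilde H)(s,x,p)\,ds\Big| .$$
Recall that $\Omega$ is defined in (2).

**Theorem 3.1.** *Let $\omega$ be a modulus and let $\varepsilon>0$.*

*(a) Let $\varphi$ be $L$-Lipschitz, and let $H,\tilde H\in\mathcal H(\omega,k_0)$ satisfy $d_R(H,\tilde H)\le\varepsilon$, where $R=(1+L)e^{k_0T}$. Then*
$$\|S_H\varphi-S_{\tilde H}\varphi\|_\infty\le C\,\Omega(\varepsilon),\qquad C=C(N,L,k_0,T).$$

*(b) Let $\omega$ be concave and $\varphi=-|x|$. There is $H\in\mathcal H(\omega,0)$, piecewise constant in $t$, such that $d_R(H,0)\le\varepsilon$ for all $R$ and*
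$$\|S_H\varphi-S_0\varphi\|_\infty\ge\tfrac1{96}\,\Omega(\varepsilon).$$

For $\omega(r)=r^\beta$ with $0<\beta\le1$, the optimal rate is therefore $\varepsilon^{\beta/(\beta+2)}$. For $\omega(r)=\ell r$ and $\varepsilon\le\ell$, it is $\ell^{2/3}\varepsilon^{1/3}$.

**Proof.** (a) Write $u=S_H\varphi$ and $\tilde u=S_{\tilde H}\varphi$, and fix $\eta\in(0,1]$.

*Step 1: reductions.* Compose both Hamiltonians with the projection of $p$ onto $B_R$. The solutions do not change. The bound on the primitives now holds for all $p$, and both Hamiltonians are $k_1$-Lipschitz in $x$, with $k_1=k_0(1+R)$.

Next, extend the Hamiltonians by zero for $t<0$ and mollify them in time, with a kernel supported in $t>0$. This preserves these bounds and (H1). By (P1), we may thus assume that $H$, $\tilde H$ and
$$\mu(t):=m(t,\eta)+\tilde m(t,\eta)$$
are continuous, with $\int_0^T\mu\le2\omega(\eta)$.

*Step 2: the corrector.* Let $\rho$ be a smooth probability density supported in $B_1$. Set $c_N=\int|D\rho|$ and $\delta=4c_N\varepsilon/\eta^2$. Let $G$ be the convolution of $H-\tilde H$ with $\rho$, at scale $\delta$ in $x$ and at scale $\eta$ in $p$. Put $\Phi(t,x,p)=\int_0^tG(s,x,p)\,ds$. Then $\Phi$ is $C^1$, and

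$$|\Phi|\le\varepsilon,\qquad|D_p\Phi|\le\frac{\delta\eta}4,\qquad|D_x\Phi|\le\frac\eta4,\qquad|G-(H-\tilde H)|\le\mu(t)+2k_1\delta .\tag{8}$$

*Step 3: doubling of variables.* Let $b(t)=2\mu(t)+k_1(R+3)\delta$ and $0<\gamma\le\eta/4$. The function
$$\Psi=u(x,t)-\tilde u(y,t)-\frac{|x-y|^2}{2\delta}-\Phi\Big(t,x,\frac{x-y}\delta\Big)-\int_0^tb-\gamma\Big(t+\sqrt{1+|x|^2}\Big)$$
attains its maximum at some point $(x,y,t)$. Suppose that $t>0$, and set
$$p=\frac{x-y}\delta,\qquad q=p+\frac{D_p\Phi}\delta,\qquad q'=q+D_x\Phi+\frac{\gamma x}{\sqrt{1+|x|^2}} .$$
The viscosity inequality for $u(x,t)-\tilde u(y,t)$, which is valid up to $t=T$ (see [8]), gives
$$G(t,x,p)+b(t)+\gamma\le H(t,x,q')-\tilde H(t,y,q).\tag{9}$$

By (8), both $q$ and $q'$ lie within $\eta$ of $p$. Since $q$ is a subgradient of $\tilde u(\cdot,t)$ at $y$, we have $|q|\le R$, and so $|x-y|\le(R+1)\delta$. The right-hand side of (9) is therefore at most
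$$(H-\tilde H)(t,x,p)+\mu(t)+k_1(R+1)\delta\le G(t,x,p)+b(t).$$
This contradicts (9).

The maximum is thus attained at $t=0$, where $\Psi\le L^2\delta/2$. Taking $y=x$ and letting $\gamma\to0$, we obtain
$$u-\tilde u\le4\omega(\eta)+\varepsilon+\Big(\frac{L^2}2+k_1(R+3)T\Big)\delta\le4\omega(\eta)+C\frac\varepsilon{\eta^2}.$$
Exchanging $u$ and $\tilde u$ and minimizing over $\eta$ proves (a).

(b) If $\omega(1)<\varepsilon$, then $\Omega(\varepsilon)\le2\varepsilon$, and the constant Hamiltonian $H=\varepsilon/T$ suffices.

Otherwise, let $J\ge1$ be the largest integer such that $\varepsilon J^2\le\omega(1/J)$. Taking $\eta=1/(J+1)$ in (2) gives
$$\Omega(\varepsilon)\le2\varepsilon(J+1)^2\le8\varepsilon J^2.$$
Define
$$H(t,p):=\dot W_{h,n}(t)\,\zeta(Jp_1),\qquad h=\varepsilon/4,\quad n=2J^2 .$$
Its primitive is bounded by $h$. It satisfies (H1) with $m(t,r)=2|\dot W_{h,n}(t)|\min(Jr,1)$, because concavity of $\omega$ gives
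$$\int_0^Tm(t,r)\,dt=\varepsilon J^2\min(Jr,1)\le\omega(1/J)\min(Jr,1)\le\omega(r).$$
By (6), $\|S_H\varphi-\varphi\|_\infty\ge\varepsilon J^2/12\ge\Omega(\varepsilon)/96$. $\square$

We can now say how much of assumption (I) is needed in the gradient variable.

**Corollary 3.2.** *Let $\omega_n$ be concave moduli and let $0<\varepsilon_n\to0$. The following are equivalent.*

*(i) $\omega_n(\sqrt{\varepsilon_n})\to0$.*

*(ii) For every Lipschitz $\varphi$, every $H$ in some class $\mathcal H(\omega,k_0)$, and all $H_n\in\mathcal H(\omega_n,k_0)$ with $d_R(H_n,H)\le\varepsilon_n$, we have $S_{H_n}\varphi\to S_H\varphi$ uniformly.*

**Proof.** Assume (i) and fix $M\ge1$. Apply Theorem 3.1(a) with the modulus $\omega_n+\omega$ and $\eta=M\sqrt{\varepsilon_n}$. Since $\omega_n(\eta)\le M\omega_n(\sqrt{\varepsilon_n})$, the upper limit of the error is at most $C/M^2$. As $M$ is arbitrary, (ii) follows.

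Conversely, the function $\Omega_n$ associated with $\omega_n$ satisfies $\Omega_n(\varepsilon_n)\ge\min\{1,\omega_n(\sqrt{\varepsilon_n})\}$. By Theorem 3.1(b), (ii) implies (i). $\square$

**Remark 2.** The solutions in Theorem 3.1(b) also satisfy both inequalities that define $L^1$-bilateral solutions [6, Definition 3.1], although, unlike the solutions in [6], they are unbounded.

Indeed, they are concave in $x$, by (P3) applied to $-u$. Let $u-\int_0^tb-\phi(x)$ have a local minimum at $(x_0,t_0)$, and put $p_0=D\phi(x_0)$. Then $u(\cdot,t_0)$ lies below its tangent plane at $x_0$, whose slope is $p_0$. Comparison with the affine solution gives, for $t>t_0$ close to $t_0$,
$$\int_{t_0}^tb\le u(x_0,t)-u(x_0,t_0)\le\int_{t_0}^tH(s,p_0)\,ds .$$
This yields one of the two inequalities. The other is the supersolution property.

**Remark 3.** The examples are not convex in $p$. This is allowed in [6, Theorem 4.6], but it excludes the Hamiltonians of the control problem in [6]. It cannot be avoided for Hamiltonians independent of $x$. If these are convex, the Lax formula shows that $u(\cdot,t)$ depends only on $\int_0^tH$, and the error is at most $\varepsilon$.

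**Remark 4.** The scheme of [6] handles measurability by averaging over time steps. Let $\nu=T/\Delta t$ be an integer, and take $n=2\nu$, $J=\lceil\sqrt\nu\,\rceil$ and $h=T/(2nJ)$. Then $\dot W_{h,n}\,\zeta(Jp_1)$ is $1$-Lipschitz in $p$ and has average zero on each step. By (6), its solution differs from $\varphi=-|x|$ by at least $\sqrt{T\Delta t}/24$.

A method that sees the Hamiltonian only through these averages cannot distinguish this one from $0$. On one of the two problems its uniform error is at least $\sqrt{T\Delta t}/48$, however fine the space discretization.

## 4 Second order limits

In this section we study limits of sequences that satisfy (II) but not (I). Let $F(p,X)$ be continuous, and nondecreasing in the symmetric matrix $X$. For Lipschitz $\varphi$, the problem

$$u_t=F(Du,D^2u),\qquad u(\cdot,0)=\varphi\tag{10}$$

has a unique uniformly continuous viscosity solution $S_F\varphi$, and the comparison principle holds [8, 10].

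**Definition 4.1.** We call $F$ *attainable* if there are Hamiltonians $H_n(t,p)$, piecewise constant in $t$ and continuous in $p$, such that for every $L$

$$\sup_{\operatorname{Lip}\varphi\le L}\|S_{H_n}\varphi-S_F\varphi\|_\infty\to0 .\tag{11}$$

Taking $\varphi(x)=p\cdot x$ shows that $\int_0^tH_n(s,p)\,ds\to tF(p,0)$ locally uniformly. Thus (II) holds automatically, with limit Hamiltonian $F(p,0)$.

**Theorem 4.2.** *Let $H:\mathbb R^N\to\mathbb R$ be continuous.*

*(a) If $A(p)$ is a continuous field of positive semidefinite matrices, then $H(p)+\operatorname{tr}(A(p)X)$ is attainable.*

*(b) Let $N=1$, and let $\Gamma(p,\xi)$ be continuous, and odd and nondecreasing in $\xi$. Then $H(p)+\Gamma(p,\xi)$ is attainable if and only if*
$$\kappa\mapsto\Gamma(p,1/\kappa)\ \text{ is convex on }(0,\infty)\text{ for every }p.\tag{12}$$

For instance, the heat equation, viscous Hamilton-Jacobi equations $u_t=H(Du)+\Delta u$ and the mean curvature flow of graphs are attainable. So is $u_t=\arctan u_{xx}$, whereas $u_t=\tanh u_{xx}$ is not. Condition (12) is the one-dimensional case of the condition that Alvarez, Lasry and Lions [1] use to prove convexity of solutions.

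### 4.1 An explicit cell problem

For $a\ge0$, set
$$\Lambda(a,\xi):=\operatorname{sgn}(\xi)\Big(a-\frac1{2|\xi|}\Big)_+,\qquad\Lambda(a,0):=0 .$$
This function is continuous, and nondecreasing in $\xi$.

**Lemma 4.3.** *Let $\theta,\xi\in\mathbb R$, and let $U$ solve, in dimension one,*
$$U_s=(-1)^{\lfloor s\rfloor}a\,\zeta(\theta+U_y),\qquad U(y,0)=\xi y^2/2 .$$
*Then $|U(0,M)-M\Lambda(a,\xi)|\le a$ for every integer $M\ge0$.*

**Proof.** We may assume $a>0$. Suppose first that $\xi\ge1/(2a)$, and put $\kappa=1/\xi$ and $\lambda=a-\kappa/2\ge0$. The function $U+\theta y$ solves the same equation with $\theta=0$. Its initial datum has Legendre transform $P(q)=\kappa(q-\theta)^2/2$.

Let $\pi_k$ be the piecewise affine interpolant of $P$ at the integers that have the parity of $k$. Then
$$0\le\pi_k-P\le\frac\kappa2,\qquad\pi_{k-1}-\pi_k=(-1)^k\frac\kappa2\,\zeta .$$
It follows that
$$\pi_{k-1}-(-1)^ka\zeta=\pi_k-(-1)^k\lambda\zeta .$$
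The right-hand side lies above the convex function $\pi_k-\lambda$ and touches it at all the nodes of $\pi_k$. Its convex envelope is therefore $\pi_k-\lambda$.

By (P3), $M$ steps transform $\pi_{-1}$ into $\pi_{M-1}-M\lambda$. Since $\pi_{-1}-\kappa/2\le P\le\pi_{-1}$, they transform $P$ into a function $f$ with $|f-P+M\lambda|\le\kappa/2\le a$. The claim follows from $U(0,M)=-\min f$.

If $\xi\le-1/(2a)$, apply this to $-U$, which solves the equation with $1-\theta$ in place of $\theta$. If $|\xi|<1/(2a)$, compare with the solutions for $\xi=\pm1/(2a)$, where $\Lambda=0$. $\square$

### 4.2 Consistency

Let $\mathcal D$ be the set of $C^3$ functions whose derivatives of orders $1$, $2$ and $3$ are bounded. Fix a unit vector $e$ and a bounded Lipschitz function $a:\mathbb R^N\to[0,\infty)$. For $0<\eta\le1$ and an integer $M\ge1$, let $Q\phi$ be the value at time $M\eta^2$ of the solution of

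$$u_t=(-1)^{\lfloor t/\eta^2\rfloor}a(Du)\,\zeta(e\cdot Du/\eta),\qquad u(\cdot,0)=\phi .\tag{13}$$

**Lemma 4.4.** *The value $Q\phi(x_0)$ depends only on the values of $\phi$ on $x_0+B_{c_0M\eta}$, where $c_0=2\sup a+\operatorname{Lip}a$. For $\phi\in\mathcal D$,*
$$\big\|Q\phi-\phi-M\eta^2\Lambda\big(a(D\phi),\langle D^2\phi\,e,e\rangle\big)\big\|_\infty\le C\eta^2(1+\eta M^3),$$
*where $C$ depends only on $a$ and on the bounds for the derivatives of $\phi$.*

**Proof.** Put $p_0=D\phi(x_0)$, $X=D^2\phi(x_0)$ and $\theta=e\cdot p_0/\eta$. The function
$$U(y,s):=\eta^{-2}\big(u(x_0+\eta y,\eta^2s)-\phi(x_0)-\eta\,p_0\cdot y\big)$$
solves
$$U_s=(-1)^{\lfloor s\rfloor}a(p_0+\eta DU)\,\zeta(\theta+e\cdot DU).$$
This Hamiltonian is $c_0$-Lipschitz, so $U(0,M)$ depends only on the datum in $B_{c_0M}$. This proves the first claim.

On that ball the datum is $CM$-Lipschitz, and it differs from $\frac12\langle Xy,y\rangle$ by at most $C\eta M^3$. Extend it to $\mathbb R^N$ with the same Lipschitz constant. By (P2), replacing $a(p_0+\eta DU)$ by $a(p_0)$ changes $U(0,M)$ by at most $C\eta M^2$. Replacing the datum by the quadratic then changes it by at most $C\eta M^3$.

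The resulting equation involves only the derivative along $e$, so it can be solved on each line parallel to $e$. We conclude by applying Lemma 4.3 on the line $\mathbb Re$. $\square$

### 4.3 Proof of Theorem 4.2

*Step 1: the attainable class is closed under locally uniform limits.* Let $F_n\to F$ and $\varphi_n\to\varphi$ locally uniformly, with $\operatorname{Lip}\varphi_n\le L$. The solutions $S_{F_n}\varphi_n$ are $L$-Lipschitz in $x$. Comparison with the mollification of the datum at scale $r$ bounds their increments over a time $t$ by $2Lr+C_rt$, so they are equicontinuous. By stability and uniqueness, $S_{F_n}\varphi_n\to S_F\varphi$ locally uniformly.

This implies that $S_{F_n}\to S_F$ in the sense of (11). Otherwise there would be data $\varphi_n$ and points $(x_n,t_n)$ at which the two solutions stay apart. After translating and adding constants, we may assume $x_n=0$ and $\varphi_n(0)=0$. Along a subsequence $\varphi_n\to\varphi$, and both $S_{F_n}\varphi_n$ and $S_F\varphi_n$ tend to $S_F\varphi$, a contradiction. A diagonal argument completes the step.

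*Step 2: elementary operators are attainable.* Let
$$F=F_0+\dots+F_I,\qquad F_0=H(p),\qquad F_i=c_i\Lambda\big(a_i(p),\langle Xe^i,e^i\rangle\big)\quad(i\ge1).\tag{14}$$
Here $H$ is Lipschitz, $c_i>0$, the $e^i$ are unit vectors, and the $a_i\ge0$ are bounded and Lipschitz.

For small $\tau>0$, let $M$ be the least even integer with $M\ge\tau^{-1/5}$, and put $\eta_i=(c_i\tau/M)^{1/2}$. Let $Q_i$ be the operator defined by (13) with $a_i$, $e^i$ and $\eta_i$. Let $Q_0$ be the solution operator of $u_t=H(Du)$ at time $\tau$. Since $\eta_iM^3$ is bounded, Lemma 4.4 gives
$$Q_i\phi=\phi+\tau F_i(D\phi,D^2\phi)+o(\tau)\qquad(\phi\in\mathcal D),$$
uniformly in $x$ and under uniform bounds on the derivatives of $\phi$. The same expansion is classical for $Q_0$.

Each $Q_i$ is monotone, commutes with constants, and has a radius of dependence that tends to $0$ with $\tau$. Hence, for bounded uniformly continuous $\psi$,
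$$Q_i\big(\phi+\tau\psi+o(\tau)\big)=Q_i\phi+\tau\psi+o(\tau).$$
The product $\mathcal Q=Q_I\cdots Q_0$ therefore satisfies
$$\mathcal Q\phi=\phi+\tau F(D\phi,D^2\phi)+o(\tau).\tag{15}$$

Rescale time so that each factor takes time $\tau/(I+1)$, and repeat with period $\tau$. This defines a Hamiltonian $H_\tau(t,p)$, which is locally bounded uniformly in $\tau$. If $L$-Lipschitz data $\varphi_\tau$ converge locally uniformly to $\varphi$, the solutions $u_\tau=S_{H_\tau}\varphi_\tau$ are thus equi-Lipschitz in $(x,t)$.

Every limit $u$ of $u_\tau$ solves (10), by the argument of Barles and Souganidis [4]. Indeed, let $u-\phi$ have a strict local maximum, with $\phi(x,t)$ smooth. Choose nearby maximum points $(x_\tau,t_\tau)$ of $u_\tau-\phi$ among points with $t_\tau\in\tau\mathbb N$. Monotonicity and locality give
$$\phi(x_\tau,t_\tau)\le\mathcal Q[\phi(\cdot,t_\tau-\tau)](x_\tau),$$
and (15) yields $\phi_t\le F(D\phi,D^2\phi)$ in the limit. Minima are treated in the same way. Thus $u_\tau\to S_F\varphi$, and (11) follows as in Step 1.

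The same argument, with a single factor and an even $M$ of order $\eta^{-1/3}$, proves that the solutions of (3) converge to that of (4).

*Step 3: sufficiency.* Let $\mathcal C$ be the closure of the operators (14) under locally uniform convergence. It is a convex cone that contains every continuous $H(p)$. By Steps 1 and 2, all its elements are attainable.

Let $\chi:\mathbb R^N\to[0,1]$ be Lipschitz, and put $\chi_i=\min\{1,(I\chi-i)_+\}$ for $0\le i<I$. Then $\sum_i\chi_i=I\chi$, and at each point at most one $\chi_i$ differs from both $0$ and $1$. For a constant $a>0$, this gives
$$\Big|\chi(p)\Lambda(a,\xi)-\frac1I\sum_i\Lambda(a\chi_i(p),\xi)\Big|\le\frac aI .$$
Hence $\chi(p)\Lambda(a,\langle Xe,e\rangle)\in\mathcal C$.

Now let $\Gamma(\xi)$ be continuous, odd and nondecreasing, and suppose that $\gamma(\kappa)=\Gamma(1/\kappa)$ is convex on $(0,\infty)$. Since $\gamma$ decreases to $0$ at infinity,
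$$\gamma(\kappa)=\int_0^\infty(s-\kappa)_+\,\gamma''(ds),\qquad\text{that is,}\qquad\Gamma(\xi)=2\int_0^\infty\Lambda(s/2,\xi)\,\gamma''(ds).$$
Thus $\Gamma$ is a pointwise limit of finite positive combinations of the functions $\Lambda(a,\cdot)$. The convergence is locally uniform, because these combinations are monotone and $\Gamma$ is continuous. Consequently,
$$\chi(p)\,\Gamma(\langle Xe,e\rangle)\in\mathcal C .\tag{16}$$

Using partitions of unity, we approximate $\Gamma(p,\xi)$ locally uniformly by finite sums $\sum_j\chi_j(p)\Gamma(p_j,\xi)$. By (16), this proves sufficiency in (b). For (a), we approximate $A(p)$ by $\sum_j\chi_j(p)A(p_j)$, diagonalize each $A(p_j)$, and apply (16) with $\Gamma(\xi)=\xi$.

*Step 4: necessity.* Let $N=1$, let $F$ be attainable, and fix $p_0$. For $\kappa>0$, set
$$\varphi_\kappa(x):=p_0x+\sqrt{\kappa^2+x^2}-\kappa .$$
Its Legendre transform is $\kappa\big(1-\sqrt{1-(p-p_0)^2}\big)$ for $|p-p_0|\le1$, and $+\infty$ elsewhere. In particular, it is linear in $\kappa$.

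For a fixed continuous $G$, the map $f\mapsto(f-G)^{**}$ is nondecreasing. It is also concave, because a convex combination of convex minorants is a convex minorant of the corresponding combination. Compositions of such maps are again nondecreasing and concave. By (P3), the function
$$\kappa\mapsto\inf_x\big\{S_{H_n}\varphi_\kappa(x,t)-p_0x\big\}=-\big(S_{H_n}\varphi_\kappa(\cdot,t)\big)^*(p_0)$$
is therefore convex. By (11), the same holds with $S_F$ in place of $S_{H_n}$.

Let $\psi=F(\varphi_\kappa',\varphi_\kappa'')$. Given $\delta>0$, choose a smooth function $\psi_\delta$ with bounded derivatives such that $\|\psi-\psi_\delta\|_\infty\le\delta$. For small $t$, the functions $\varphi_\kappa+t(\psi_\delta\pm2\delta)$ are a supersolution and a subsolution of (10). Hence $S_F\varphi_\kappa=\varphi_\kappa+t\psi+o(t)$, uniformly in $x$.

The function $\varphi_\kappa(x)-p_0x$ is coercive and attains its minimum value $0$ only at $x=0$. It follows that
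$$\lim_{t\to0^+}\frac1t\inf_x\big\{S_F\varphi_\kappa(x,t)-p_0x\big\}=\psi(0)=F(p_0,1/\kappa).$$
A pointwise limit of convex functions is convex, so (12) holds. $\square$

**Remark 5.** Step 4 does not use the oddness of $\Gamma$, but Step 3 does. We have no characterization of the attainable operators without this symmetry, or in dimension $N\ge2$.

## References

[1] O. Alvarez, J.-M. Lasry, and P.-L. Lions. Convex viscosity solutions and state constraints. *J. Math. Pures Appl.*, 76:265–288, 1997.

[2] M. Bardi and L. C. Evans. On Hopf's formulas for solutions of Hamilton-Jacobi equations. *Nonlinear Anal.*, 8:1373–1381, 1984.

[3] G. Barles. A new stability result for viscosity solutions of nonlinear parabolic equations with weak convergence in time. *C. R. Acad. Sci. Paris, Ser. I*, 343:173–178, 2006.

[4] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

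[5] A. Briani and F. Rampazzo. A density approach to Hamilton-Jacobi equations with $t$-measurable Hamiltonians. *NoDEA*, 12:71–92, 2005.

[6] A. Briani and H. Zidani. Characterization of the value function of final state constrained control problems with BV trajectories. *Commun. Pure Appl. Anal.*, 10:1567–1587, 2011.

[7] I. Capuzzo-Dolcetta and H. Ishii. On the rate of convergence in homogenization of Hamilton-Jacobi equations. *Indiana Univ. Math. J.*, 50:1113–1129, 2001.

[8] M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27:1–67, 1992.

[9] L. Galeati. On the convergence of stochastic transport equations to a deterministic parabolic one. *Stoch. Partial Differ. Equ. Anal. Comput.*, 8:833–868, 2020.

[10] Y. Giga, S. Goto, H. Ishii, and M.-H. Sato. Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains. *Indiana Univ. Math. J.*, 40:443–470, 1991.

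[11] H. Ishii. Hamilton-Jacobi equations with discontinuous Hamiltonians on arbitrary open sets. *Bull. Fac. Sci. Engrg. Chuo Univ.*, 28:33–77, 1985.

[12] R. V. Kohn and S. Serfaty. A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations. *Comm. Pure Appl. Math.*, 63:1298–1350, 2010.

[13] J. Kurzweil and J. Jarník. Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.*, 38:241–256, 1987.

[14] P.-L. Lions and B. Perthame. Remarks on Hamilton-Jacobi equations with measurable time-dependent Hamiltonians. *Nonlinear Anal.*, 11:613–621, 1987.

[15] P.-L. Lions, B. Seeger, and P. E. Souganidis. Interpolation results for pathwise Hamilton-Jacobi equations. *Indiana Univ. Math. J.*, 71, 2022. arXiv:2007.02440.

[16] P.-L. Lions and P. E. Souganidis. Fully nonlinear stochastic partial differential equations: non-smooth equations and applications. *C. R. Acad. Sci. Paris, Sér. I*, 327:735–741, 1998.

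[17] J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Second edition, Springer, New York, 2007.

[18] V. A. Zalgaller. On the representation of a function of two variables as the difference of convex functions (in Russian). *Vestnik Leningrad. Univ.*, 18, 1963.
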